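\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oC}{\overline{\mathcal{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Polynomials with non-negative coefficients]{The closure of the cone of polynomials with non-negative coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\nu$ be a measure with finite moments, carried by a half-line $(-\infty,s)$ with $s\ge 0$ minimal. We determine the closure in $L^2(\nu)$ of the polynomials with non-negative coefficients, with no assumption on the negative part of $\nu$. If the moment problem of $\nu$ is indeterminate, the closure consists of those entire functions in the closed span of the polynomials whose Taylor coefficients are non-negative. If it is determinate, and the mass near $s$ does not vanish doubly exponentially fast, the closure consists of all square-integrable functions given on $(-s,s)$ by a power series with non-negative coefficients. In particular, on the negative half-line the cone is dense if and only if $\nu$ is determinate. The main step is a theorem on termwise integration against signed measures with non-negative moments. We characterize the metric projection onto the closure, extend a theorem of Toland to unbounded operators, and show that the description fails for measures whose support is not bounded above.
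\end{abstract}

\maketitle

\section{Introduction}

\subsection{Closed convex cone generated by the monomials}

Throughout, $\nu$ is a positive measure on $\R$ with infinite support and finite moments of all orders, and $L^2(\nu)$ is a real Hilbert space. Let
\[
\cC:=\Big\{\sum_{n=0}^N a_nt^n\ \Big|\ N\ge 0,\ a_n\ge 0\Big\},
\]
and let $\oC(\nu)$ be the closure of $\cC$ in $L^2(\nu)$. Denote by $s\in[0,\infty]$ the least non-negative number with $\nu((s,\infty))=0$.

Approximation by elements of $\cC$ on compact sets was studied by Toland \cite{T} and by Nussbaum and Walsh \cite{NW}, for the needs of the spectral theory of positive operators; see also \cite{Tr}. Their work shows that, on a compact set, positivity of the coefficients puts no restriction on the limit to the left of $-s$. Qiu and Wang \cite{QW} sought an explicit description of the closure in $L^2(\nu)$, as the first step in computing best approximations. They proved that if $\nu$ has no atom at $s$ and
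\begin{equation}\label{QW}
\int_{(-\infty,0)}t^{2n}\,d\nu\le C\int_{[0,\infty)}t^{2n}\,d\nu\quad\text{for all }n\ge 0,
\end{equation}
then $\oC(\nu)$ is the set of norm-convergent power series with non-negative coefficients. They also showed that this can fail without \eqref{QW}.

Under \eqref{QW}, such a series $f$ is square-integrable as soon as it is so on the positive half-line, and $f(|t|)$ is then a square-integrable majorant of its partial sums. In general, $f$ may belong to $L^2(\nu)$ only because its terms cancel on the negative half-line. For instance, $\nu$ may have comparatively large atoms at the negative zeros of $f$. There is then no control of the partial sums, nor of the dilates $f(rt)$. We consider the following

\begin{problem*}
What is $\oC(\nu)$ when nothing is assumed about $\nu$ on the negative half-line?
\end{problem*}

The answer depends on the moment problem. Recall that $\nu$ is \emph{determinate} if no other positive measure on $\R$ has the same moments. If $\nu$ is indeterminate, the closure of all polynomials in $L^2(\nu)$ is a space of entire functions, which we denote by $\cE(\nu)$; see \cite{Ak,BC,S} and \S\ref{facts}. Set
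\[
\cA(\nu):=\Big\{f\in L^2(\nu)\ \Big|\ f(t)=\sum_{n=0}^\infty a_nt^n\text{ for $\nu$-a.e.\ }t\in(-s,s),\text{ with all }a_n\ge 0\Big\}.
\]
Here the series is only required to converge pointwise on $(-s,s)$, and $f$ is arbitrary on $(-\infty,-s]$. For $s=0$ we have $\cA(\nu)=L^2(\nu)$.

\begin{theorem}\label{main}
Assume that $s<\infty$ and $\nu(\{s\})=0$.
\begin{itemize}
\item[(i)] If $\nu$ is indeterminate, then
\[
\oC(\nu)=\big\{f\in\cE(\nu)\ \big|\ f^{(n)}(0)\ge 0\text{ for all }n\ge 0\big\}.
\]
\item[(ii)] If $\nu$ is determinate, and either $s=0$ or
\begin{equation}\label{thick}
\lim_{\eta\downarrow 0}\ \eta\,\log^+\log^+\frac1{\nu((s-\eta,s))}=0,
\end{equation}
then $\oC(\nu)=\cA(\nu)$.
\end{itemize}
\end{theorem}

\begin{remark*}
Condition \eqref{thick} involves no regularity. It holds, for example, whenever $\nu((s-\eta,s))\ge\exp(-\exp(\eta^{-\alpha}))$ for some $\alpha<1$ and all small $\eta$. We do not know whether it can be removed. Without it, the proof still shows that $\oC(\nu)\subset\cA(\nu)$, and that $\oC(\nu)$ contains every $f\in\cA(\nu)$ whose series satisfies $\log^+\log^+f(r)=o(1/(s-r))$.
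\end{remark*}

\begin{remark*}
The assumption $s<\infty$ cannot be removed. In the Appendix we construct a determinate $\nu$ and an entire function with non-negative coefficients which lies in $L^2(\nu)$ but not in $\oC(\nu)$. We do not describe the closure when $s=\infty$.
\end{remark*}

By M.~Riesz's theorem, the polynomials are dense for every determinate measure, but also for some indeterminate ones. The cone $\cC$ separates the two cases exactly.

\begin{corollary}\label{dense}
The cone $\cC$ is dense in $L^2(\nu)$ if and only if $\nu([0,\infty))=0$ and $\nu$ is determinate.
\end{corollary}

\subsection{Termwise integration against a signed measure}

Write $m_n(\sigma)=\int t^n\,d\sigma$. The main part of Theorem \ref{main} follows by duality from the next result.

\begin{theorem}\label{termwise}
Let $\sigma$ be a finite signed measure on $(-1,1)$ such that $m_n(\sigma)\ge 0$ for all $n\ge 0$. Let $f(t)=\sum_n a_nt^n$, with $a_n\ge 0$, converge on $(-1,1)$ and satisfy
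\begin{equation}\label{growth}
\lim_{r\uparrow 1}\,(1-r)\log^+\log^+f(r)=0.
\end{equation}
If $\int|f|\,d|\sigma|<\infty$, then
\[
\int f\,d\sigma=\sum_{n=0}^\infty a_nm_n(\sigma).
\]
\end{theorem}

\begin{remark*}
Fubini's theorem would require the integrability of $f(|t|)$. The positivity of the moments is essential: without it, both sides may converge absolutely and still differ. See the Appendix.
\end{remark*}

We first turn the positivity of the moments into a two-sided bound for the Mellin transform of the part of $\sigma$ near $-1$. The failure of termwise integration is measured by a holomorphic function $T$ with a single singular point. Near this point we only know at first that $T$ grows about as fast as $f$. We then construct an explicit map $S$ from a half-plane onto a domain which ends at the singular point. The domain is wide enough for $T\circ S$ to have polynomial growth on the boundary, and narrow enough for the Phragm\'en--Lindel\"of principle to apply. This leads to $T=0$.

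Several tools are classical. The two-sided bound is a quantitative form of Pringsheim's principle, obtained with the products of sine kernels familiar from Ingham's work. Applying a functional to a difference quotient, in order to produce a holomorphic function, is a standard device in Bernstein's approximation problem, cf.\ \cite{dB}. The last step is a resolvent argument of Gelfand--Hille type, cf.\ \cite{At}. For the Phragm\'en--Lindel\"of theorems we refer to \cite{L}.

\subsection{Metric projection onto the closed cone}

In \cite{QW} the metric projection is characterized by linear equalities and inequalities, provided that every element of the closed cone is a norm-convergent series. This proviso turns out to be unnecessary in our setting.

\begin{proposition}\label{projection}
Let $\nu$ be as in Theorem \ref{main}(i), or as in Theorem \ref{main}(ii) with $s>0$. The metric projection of $w\in L^2(\nu)$ onto $\oC(\nu)$ is the unique function $f$ in the set described there whose coefficients $a_n$ satisfy
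\[
\begin{cases}
\langle f,t^n\rangle\ge\langle w,t^n\rangle&\text{for all }n\ge 0,\\
\langle f,t^n\rangle=\langle w,t^n\rangle&\text{for all $n$ with }a_n>0.
\end{cases}
\]
In the determinate case, $f=w$ on $(-\infty,-s]$.
\end{proposition}

\subsection{Applications}

\subsubsection{Exponential weights}
Let $d\nu=e^{-|t|^\alpha}dt$ on $(-\infty,1)$, where $\alpha>0$. By the classical results of Stieltjes and Carleman, $\nu$ is determinate exactly when $\alpha\ge 1/2$. For such $\alpha$, a function in $L^2(\nu)$ belongs to $\oC(\nu)$ if and only if it is absolutely monotone on $[0,1)$ and is given by its Taylor series on $(-1,0)$. For $\alpha<1/2$, only entire functions can be approximated. Thus $1/(2-t)$ belongs to $\oC(\nu)$ if and only if $\alpha\ge 1/2$.

\subsubsection{Self-adjoint operators}
Toland \cite{T} proved that the norm of a bounded self-adjoint operator preserving a total cone belongs to its spectrum. For operators with enough Stieltjes vectors in the cone, an upper bound already forces boundedness.

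\begin{corollary}\label{operator}
Let $A$ be a self-adjoint operator, bounded above, on a non-zero real Hilbert space. Let $K$ be a closed convex cone with $K\cap(-K)=\{0\}$. Suppose that the vectors $v\in\bigcap_nD(A^n)$ satisfying
\[
A^nv\in K\ \text{ for all }n\ge 0,\qquad\sum_{n\ge 1}\|A^nv\|^{-1/(2n)}=\infty,
\]
span a dense subspace. Then $A$ is bounded and $\|A\|$ belongs to its spectrum.
\end{corollary}

\section{Termwise integration}

This section contains the proof of Theorem \ref{termwise}. Constants $C$ and $c$ may depend on $f$ and $\sigma$.

\subsection{Reduction}
On $[-1/e,1)$ the function $f(|t|)$ is $|\sigma|$-integrable, so termwise integration over this interval is allowed. Let $\tau$ be the signed measure on $(0,1)$ obtained from $\sigma|_{(-1,-1/e)}$ by the substitution $t=-e^{-\xi}$. Put
\[
F(\lambda):=\int e^{-\lambda\xi}\,d\tau(\xi),\qquad g(z):=f(-e^{-z})=\sum_{k\ge 0}c_ke^{-kz},\qquad c_k:=(-1)^ka_k.
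\]
The function $F$ is entire, real on $\R$, and bounded on $\{\re\lambda\ge 0\}$. The function $g$ is holomorphic on $\{\re z>0\}$ and belongs to $L^1(|\tau|)$. We have to prove that
\begin{equation}\label{goal}
\int g\,d\tau=\sum_{k\ge 0}c_kF(k).
\end{equation}

Add the measure $d\xi/(1+f(e^{-\xi}))$ on $(0,1)$ to the image of $|\sigma|$, restricted to $(1/e,1)$, under $t=e^{-\xi}$. Normalize the sum to a probability measure $\rho$, and define
\[
E(u)=e^{-\omega(u)}:=\int e^{-u\xi}\,d\rho(\xi),\qquad u\ge 0.
\]
Since $E(n)\ge e^{-n}$ and $m_n(\sigma)\ge 0$, we have
\begin{equation}\label{onesided}
(-1)^nF(n)\ge-CE(n)\quad(n=0,1,\dots),\qquad\sum_{k\ge 0}a_kE(k)<\infty.
\end{equation}
The numbers $\omega'(u)$ and $-\omega''(u)$ are the mean and the variance of a probability measure on $(0,1)$. Hence $0<\omega'<1$ and $-1\le\omega''\le 0$. Also $\omega(0)=0$, and $\omega(u)\to\infty$ as $u\to\infty$.

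Fix $\eta>0$. By \eqref{growth}, for large $u$ we have $f(e^{-\xi})\le e^{\sqrt u}$ whenever $\xi\ge\eta/\log u$. Integrating over $[\eta/\log u,2\eta/\log u]$ gives $\omega(u)\le 2\eta u/\log u+O(\sqrt u)$. Therefore
\begin{equation}\label{slow}
\omega'(u)\le\frac{\omega(u)}u=o\Big(\frac1{\log u}\Big)\qquad(u\to\infty).
\end{equation}
We shall also use the function
\[
M(b):=\sup_{u\ge 0}\big(\omega(u)-ub\big),\qquad b>0,
\]
which is finite, non-negative, convex and non-increasing. By \eqref{onesided},
\begin{equation}\label{gbound}
|g(z)|\le Ce^{M(b)}\quad\text{for }\re z\ge b.
\end{equation}

\subsection{A two-sided bound}

\begin{lemma}\label{twosided}
We have $|F(u)|\le CE(u)$ for all real $u\ge 0$.
\end{lemma}

\begin{proof}
By continuity it suffices to consider large non-integer $u$. Put $\gamma=\omega(u)/u\le 1$ and $L=\lceil\omega(u)\rceil$. With $\sinc w=(\sin w)/w$, let
\[
\Phi(\mu):=\sinc^2(\mu/4)\prod_{l=1}^L\sinc^2(e\gamma\mu/l).
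\]
Then $\Phi\ge 0$ on $\R$ and $\Phi(0)=1$. By \eqref{slow}, $\frac12+2e\gamma\sum_{l\le L}1/l\le 1$ for large $u$. Recall that $|\sinc w|\le e^{|\im w|}\min(1,1/|w|)$. At least $\lfloor\gamma\min(|\mu|,u)\rfloor$ of the indices $l\le L$ satisfy $|e\gamma\mu/l|\ge e$. Hence, with $C$ independent of $u$,
\begin{equation}\label{Phi}
|\Phi(\mu)|\le\frac{Ce^{|\im\mu|}}{1+|\mu|^2}\,e^{-\gamma\min(|\mu|,u)},\qquad\mu\in\C.
\end{equation}
By concavity, $E(n)\le e^{-\gamma n}=E(u)e^{\gamma(u-n)}$ for $n\le u$, while $E(n)\le E(u)$ for $n\ge u$. So
\begin{equation}\label{EPhi}
\sum_{n\ge 1}E(n)\Phi(n-u)\le CE(u).
\end{equation}

Let $G(\lambda)=F(\lambda)\Phi(\lambda-u)$. On the line $\re\lambda=1/2$, \eqref{Phi} gives $|G(\lambda)|\le CE(u)e^{|\im\lambda|}$. Integrate $G(\lambda)/\sin\pi\lambda$ over this line, and move the line to $+\infty$ through the half-integers; this is allowed by \eqref{Phi}. The residue theorem gives
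\[
\Big|\sum_{n\ge 1}(-1)^nG(n)\Big|\le CE(u).
\]
By \eqref{onesided} and \eqref{EPhi}, the negative terms of this series add up to at least $-CE(u)$. It follows that $\sum_{n\ge 1}|G(n)|\le CE(u)$. The same contour, applied to $G(\lambda)/((\lambda-u)\sin\pi\lambda)$, gives
\[
\Big|\frac{\pi F(u)}{\sin\pi u}+\sum_{n\ge 1}\frac{(-1)^nG(n)}{n-u}\Big|\le CE(u).
\]
Multiply by $|\sin\pi u|$, which is at most $\min(1,\pi|n-u|)$ for every integer $n$.
\end{proof}

In particular, the series in \eqref{goal} converges absolutely.

\subsection{An auxiliary holomorphic map}
For $u\in\R$ let $x_0(u):=\omega'(\sqrt{1+u^2})$. This function is even, has a bounded derivative, and decreases to $0$ on $[0,\infty)$. For $u\ge0$ it lies between $\omega'(u+1)$ and $\omega'(u)$, so that
\begin{equation}\label{primitive}
\int_0^ux_0=\omega(u)+O(1).
\end{equation}
For $\im\lambda\ge 0$ define
\begin{align*}
S_0(\lambda)&:=\int_0^\infty\Big(1+\frac i\pi\log\frac{U+\lambda}{U-\lambda}\Big)|x_0'(U)|\,dU,\\
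S(\lambda)&:=S_0(\lambda)+\frac2{1-i\lambda},
\end{align*}
where the argument in the logarithm lies in $[0,\pi]$. Since $x_0'$ is bounded and integrable, $S_0$ and $S$ are holomorphic in the upper half-plane and continuous on its closure. They satisfy $S_0(-\bar\lambda)=\overline{S_0(\lambda)}$ and $S(-\bar\lambda)=\overline{S(\lambda)}$.

The real part of the expression in parentheses is the harmonic measure of $(-U,U)$ at $\lambda$. Therefore $\re S_0$ is the Poisson integral of $x_0$. In particular,
\begin{equation}\label{margin}
\re S_0(\lambda)>0,\qquad\re S(\lambda)\ge\re S_0(\lambda)+\frac2{(1+|\lambda|)^2}.
\end{equation}
For $u\ge 0$ we have $S_0(u)=x_0(u)+iy_0(u)$ and $S(u)=x(u)+iy(u)$, where
\begin{gather*}
y_0(u)=\frac1\pi\int_0^\infty\log\Big|\frac{U+u}{U-u}\Big|\,|x_0'(U)|\,dU\ge 0,\\
x(u)=x_0(u)+\frac2{1+u^2},\qquad y(u)=y_0(u)+\frac{2u}{1+u^2}.
\end{gather*}

\begin{lemma}\label{map}
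The following statements hold, the limits being taken as $\lambda\to\infty$ in the closed upper half-plane.
\begin{itemize}
\item[(a)] $S(\lambda)\to 0$, and $\re S(\lambda)=o(1/\log|\lambda|)$.
\item[(b)] $M(\re S_0(\lambda))=o(|\lambda|)$.
\item[(c)] $|F(u+iv)|\le CE(u)e^{y_0(u)|v|}$ for all $u\ge 0$ and $v\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u=|\lambda|$ be large. For $U\le\sqrt u$ the harmonic measure of $(-U,U)$ at $\lambda$ is $O(u^{-1/2})$. Thus $\re S_0(\lambda)\le Cu^{-1/2}+x_0(\sqrt u)$. Next, $|\im S_0(\lambda)|\le y_0(u)$. Splitting the integral for $y_0(u)$ into the ranges $U\le\sqrt u$, $|U-u|\le 1/u$, and the rest, we get
\[
y_0(u)\le Cu^{-1/2}+Cu^{-1}\log u+Cx_0(\sqrt u)\log u.
\]
Now apply \eqref{slow}.

(b) The function $\varphi=M\circ x_0$ is even, and non-decreasing on $[0,\infty)$, where $\varphi(u)\le M(\omega'(u+1))$. Since $M(\omega'(u))=\omega(u)-u\omega'(u)$ and
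\[
\int_1^\infty\frac{\omega(u)-u\omega'(u)}{u^2}\,du=-\int_1^\infty\Big(\frac{\omega(u)}u\Big)'du=\omega(1),
\]
we have $\int_1^\infty\varphi(u)u^{-2}\,du<\infty$. By Jensen's inequality, $M(\re S_0(\lambda))$ does not exceed the Poisson integral of $\varphi$ at $\lambda$. The latter is at most
\[
\varphi(2|\lambda|)+C|\lambda|\int_{2|\lambda|}^\infty\frac{\varphi(u)}{u^2}\,du\le(C+2)|\lambda|\int_{2|\lambda|}^\infty\frac{\varphi(u)}{u^2}\,du=o(|\lambda|).
\]

(c) Let $H(\lambda)=\int_0^\lambda S_0$, so that $H(\lambda)=O(|\lambda|)$. On the imaginary axis $S_0$ is real, and hence $\re H=0$. On the positive axis $\re H=\omega+O(1)$ by \eqref{primitive}. By Lemma \ref{twosided}, $Fe^H$ is bounded on the boundary of the first quadrant. By the Phragm\'en--Lindel\"of principle it is bounded in the quadrant. For $u,v\ge 0$,
\[
-\partial_v\re H(u+iv)=\frac1{2\pi}\int_0^\infty\log\frac{(U+u)^2+v^2}{(U-u)^2+v^2}\,|x_0'(U)|\,dU\le y_0(u).
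\]
This proves (c) for $v\ge 0$, and the case $v<0$ follows by conjugation.
\end{proof}

\subsection{Cauchy transforms}
For real $k\ge 0$ and $z\notin[0,1]$, put
\[
R_k(z):=\int\frac{e^{-k\xi}}{\xi-z}\,d\tau(\xi).
\]
If $\re z<0$, then $R_k(z)=\int_0^\infty F(k+v)e^{vz}\,dv$. If $\im z>0$, then $R_k(z)=i\int_0^\infty F(k+iv)e^{ivz}\,dv$. Lemmas \ref{twosided} and \ref{map}(c) therefore give
\begin{align}
|R_k(z)|&\le\frac{CE(k)}{|\re z|}&&\text{if }\re z<0,\label{R1}\\
|R_k(z)|&\le\frac{CE(k)}{|\im z|-y_0(k)}&&\text{if }|\im z|>y_0(k).\label{R2}
\end{align}
Differentiation in $k$ shows that, for all $k,u\ge 0$,
\begin{equation}\label{R3}
e^{kz}R_k(z)=e^{uz}R_u(z)-\int_u^kF(v)e^{vz}\,dv.
\end{equation}

\begin{lemma}\label{outside}
Let $u>0$, $\re z=x(u)$ and $|\im z|\ge y(u)$. Then the distance from $z$ to $[0,1]$ is at least $c/(1+u)$, and
\[
|R_k(z)|\le C(1+u)^2E(k)\quad\text{for all }k\ge 0.
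\]
\end{lemma}

\begin{proof}
If $u\le 1/2$, then $\re z\ge 8/5$. If $u\ge 1/2$, then $|\im z|-y_0(u)\ge c/(1+u)$. This proves the first assertion. It also gives $|R_u(z)|\le C(1+u)E(u)$, directly in the first case and by \eqref{R2} in the second.

For $v\ge0$ let $W(v)=\exp\big(vx(u)-\int_0^vx\big)$. By \eqref{primitive}, $W(v)$ is comparable to $E(v)e^{vx(u)}$, uniformly in $u$ and $v$. Since $(\log W)'(v)=x(u)-x(v)$, the function $W$ decreases on $[0,u]$ and increases on $[u,\infty)$. Moreover, $(\log W)'(v)\ge 1/(1+u^2)$ for $v\ge 2u+1$. Consequently
\[
W(u)\le W(k),\qquad\Big|\int_u^kW(v)\,dv\Big|\le(2+u+u^2)W(k).
\]
By \eqref{R3} and Lemma \ref{twosided}, $e^{kx(u)}|R_k(z)|\le C(1+u)^2W(k)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{termwise}}
Define
\begin{equation}\label{T}
T(z):=\sum_{k\ge 0}c_kR_k(z)-\int\frac{g(\xi)}{\xi-z}\,d\tau(\xi).
\end{equation}
Since $y_0(k)\to 0$, the estimates \eqref{onesided}, \eqref{R1} and \eqref{R2} show that the series converges locally uniformly on $\C\setminus[0,\infty)$. They also show that $T$ is bounded for large $|\im z|$, and that
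\begin{equation}\label{left}
|T(z)|\le C/|\re z|\quad\text{for }\re z<0.
\end{equation}
We prove in four steps that $T=0$.

\smallskip
\emph{Step 1: continuation across the positive axis.} By \eqref{R3} with $u=0$, for non-real $z$ with $\re z>0$ we have
\begin{equation}\label{T2}
T(z)=-\sum_{k\ge 0}c_k\int_0^kF(k-v)e^{-vz}\,dv-\int\frac{g(\xi)-g(z)}{\xi-z}\,d\tau(\xi).
\end{equation}
Let $b,d>0$ and $\re z\ge b+2d$. Since $\omega$ is subadditive,
\[
|F(k-v)e^{-vz}|\le CE(k)e^{\omega(v)-v\re z}\le CE(k)e^{M(b)}e^{-2dv}.
\]
In the last integral of \eqref{T2}, the integrand is bounded by $(|g(\xi)|+|g(z)|)/d$ when $|\xi-z|\ge d$. When $|\xi-z|<d$, it is bounded by $Ce^{M(b)}/d$, by \eqref{gbound} and Cauchy's estimate for $g'$. Thus \eqref{T2} is holomorphic on the right half-plane, and
\begin{equation}\label{crude}
|T(z)|\le Cd^{-1}e^{M(b)}\quad\text{for }\re z\ge b+2d.
\end{equation}
So $T$ is holomorphic on $\C\setminus\{0\}$ and bounded near infinity.

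\smallskip
\emph{Step 2: the Phragm\'en--Lindel\"of principle.} By \eqref{margin}, $T\circ S$ is holomorphic in the upper half-plane and continuous on its closure. Apply \eqref{crude} with $b=\re S_0(\lambda)$ and $d=(1+|\lambda|)^{-2}$. By Lemma \ref{map}(b),
\[
\log^+|T(S(\lambda))|=o(|\lambda|).
\]
For real $\lambda$, Lemma \ref{outside}, \eqref{onesided} and symmetry give
\begin{equation}\label{poly}
|T(S(\lambda))|\le C(1+|\lambda|)^2.
\end{equation}
The Phragm\'en--Lindel\"of theorem for a half-plane, applied to $T(S(\lambda))/(\lambda+i)^2$, extends \eqref{poly} to all $\lambda$ with $\im\lambda\ge 0$.

\smallskip
\emph{Step 3: growth near the origin.} The function $x$ decreases strictly to $0$ on $[0,\infty)$, and $y>0$ on $(0,\infty)$. By Lemma \ref{map}(a), $S$ is continuous at infinity. It therefore maps $\R\cup\{\infty\}$ bijectively onto a Jordan curve, whose interior is
\[
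\{x(u)+iv\mid u>0,\ |v|<y(u)\}.
\]
By the argument principle, every point of the interior is a value of $S$.

Now let $0<\re z<x(0)$, say $\re z=x(u)$. If $|\im z|<y(u)$, then \eqref{poly} applies to $z$. Otherwise Lemma \ref{outside} applies. In either case there is a point $\lambda$ such that
\[
\re z=\re S(\lambda),\qquad|T(z)|\le C(1+|\lambda|)^2.
\]
Combine this with Lemma \ref{map}(a), and use \eqref{left} and \eqref{crude} for the other values of $\re z$. We find that for each $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{axis}
\log|T(z)|\le\frac\eta{|\re z|}+C_\eta\quad\text{for }\re z\ne 0.
\end{equation}

Suppose that $z\ne0$ and $|\re z|\le r:=|\im z|/2$. On the boundary of the square $Q=\{|\re\zeta|+|\im\zeta|\le 1\}$, except at $\pm i$, one has $\re(1+\zeta^2)^{-1}\ge 1/(4|\re\zeta|)$. Inside $Q$ this real part is positive. Hence the subharmonic function
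\[
\log|T(i\im z+r\zeta)|-\frac{4\eta}r\re\frac1{1+\zeta^2}
\]
is bounded above on $Q$, and by \eqref{axis} it is at most $C_\eta$ on $\partial Q\setminus\{\pm i\}$. It is therefore at most $C_\eta$ throughout. At $\zeta=\re z/r$ we obtain $\log|T(z)|\le 4\eta/r+C_\eta$. Together with \eqref{axis}, this yields
\[
\log^+|T(z)|=o(1/|z|)\qquad(z\to 0).
\]

\smallskip
\emph{Step 4: conclusion.} The function $w\mapsto T(1/w)$ is entire, of zero exponential type. By \eqref{left} it is $O(|w|^2)$ on the line $\re w=-1$. Hence it is a polynomial.

For real $z<0$ we have $|zR_k(z)|\le CE(k)$ and $|z/(\xi-z)|\le 1$. Since $\tau$ is carried by $(0,1)$, dominated convergence in \eqref{T} gives
\[
\lim_{z\uparrow 0}zT(z)=0,\qquad\lim_{z\to-\infty}\big(-zT(z)\big)=\sum_{k\ge 0}c_kF(k)-\int g\,d\tau.
\]
The first limit shows that the polynomial is constant. The second is finite, so the constant is $0$. This proves \eqref{goal}. \qed

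\section{Closure of the cone}

In this section we prove Theorem \ref{main} and Corollary \ref{dense}. By the separation theorem, $f\in\oC(\nu)$ if and only if $\langle f,h\rangle\ge 0$ for every $h$ in the dual cone
\[
\cC^*:=\{h\in L^2(\nu)\mid\langle h,t^n\rangle\ge 0\text{ for all }n\ge 0\}.
\]
For $h\in\cC^*$ we write $m_n=\langle h,t^n\rangle$.

\subsection{Determinate and indeterminate measures}\label{facts}
Let $P_j(t)=\sum_{n\le j}b_{jn}t^n$ be the orthonormal polynomials of $\nu$, with $b_{jj}>0$. We use the following classical facts \cite{Ak,S}.
\begin{itemize}
\item[(M1)] The measure $\nu$ is indeterminate if and only if $p\mapsto p(i)$ is bounded on the polynomials in the norm of $L^2(\nu)$. In this case $\sum_j|P_j(z)|^2$ converges locally uniformly on $\C$. Thus $\cE(\nu)$ consists of the entire functions $\sum_j\alpha_jP_j$ with $(\alpha_j)\in\ell^2$, and norm convergence in $\cE(\nu)$ implies locally uniform convergence.
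\item[(M2)] If $\nu$ is determinate, the polynomials are dense in $L^2(\nu)$, and $\sum_jP_j(b)^2=\infty$ for every real $b$ which is not an atom of $\nu$.
\item[(M3)] If $\nu$ is carried by a half-line and $\sum_{n\ge1}(\int|t|^n\,d\nu)^{-1/(2n)}=\infty$, then $\nu$ is determinate.
\item[(M4)] The zeros of $P_j$ lie in the interior of the convex hull of the support, and interlace with those of $P_{j+1}$. In particular, all $b_{jn}$ with $n\le j$ are positive if $\nu$ is carried by $(-\infty,0)$.
\end{itemize}

\begin{lemma}\label{compare}
Assume that $0<s<\infty$ and $\nu(\{s\})=0$. Let $\mu$ be the sum of $\nu|_{(-\infty,0)}$ and the Lebesgue measure on $(-1,0)$. If one of $\mu,\nu$ is indeterminate, then so is the other, and their $L^2$ norms are equivalent on the polynomials.
\end{lemma}

\begin{proof}
Call the two measures $\mu_1$ and $\mu_2$, with $\mu_1$ indeterminate. They agree outside some interval $[-R,R]$ with $R\ge1$, and each support has a finite accumulation point. By (M1), it suffices to prove that $\max_{|z|\le R}|p(z)|\le C\|p\|_{L^2(\mu_2)}$ for all polynomials $p$.

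If this fails, there are polynomials $p_N$ with $\max_{|z|\le R}|p_N|=1$ and $\|p_N\|_{L^2(\mu_2)}\to 0$. They are bounded in $L^2(\mu_1)$. By (M1), a subsequence converges locally uniformly to a non-zero entire function. This function vanishes on the support of $\mu_2$, which is impossible.
\end{proof}

\begin{lemma}\label{split}
Assume that $\nu$ is determinate, $s<\infty$ and $\nu(\{s\})=0$. Then every $h\in\cC^*$ vanishes $\nu$-a.e.\ on $(-\infty,-s]$.
\end{lemma}

\begin{proof}
First let $s=0$. Denote the zeros of $P_j$ by $-r_{j,l}$, with $0<r_{j,1}<\dots<r_{j,j}$. By interlacing, for $j\ge n$,
\[
b_{jn}\ge\frac{P_j(0)}{r_{j,1}\cdots r_{j,n}}\ge\frac{P_j(0)}{r_{n,1}\cdots r_{n,n}}.
\]
So $\sum_jb_{jn}^2=\infty$ by (M2). On the other hand, $0\le b_{jn}m_n\le\langle h,P_j\rangle$, and the right side is square-summable in $j$. Hence all $m_n$ vanish, and $h=0$ by (M2).

Now let $s>0$. The measure $\mu$ of Lemma \ref{compare} is determinate. Let $Q_j$ be its orthonormal polynomials. Fix $b>s$ and put
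\[
p_N(t)=\sum_kp_{N,k}t^k:=\frac{\sum_{j\le N}Q_j(b)Q_j(t)}{\sum_{j\le N}Q_j(b)^2}.
\]
Then $p_N\in\cC$ by (M4), $p_N(b)=1$, and $\|p_N\|_{L^2(\mu)}\to 0$ by (M2). On the disc $|z|<b$ we have $|p_N|\le 1$, and every locally uniform limit point vanishes on an interval. So $p_N\to 0$ locally uniformly on this disc, and hence in $L^2(\nu)$. It follows that the polynomials
\[
\frac{1-p_N(t)}{b-t}=\sum_{n\ge 0}\Big(1-\sum_{k\le n}p_{N,k}b^k\Big)\frac{t^n}{b^{n+1}}
\]
converge to $1/(b-t)$ in $L^2(\nu)$. The factors in parentheses lie in $[0,1]$ and tend to $1$. Pairing with $h$, and using $m_n\ge 0$ and Fatou's lemma, we get
\[
\int\frac{h(t)}{b-t}\,d\nu(t)=\sum_{n\ge 0}\frac{m_n}{b^{n+1}}\quad\text{for all }b>s.
\]
Thus the Cauchy transform of $h\nu$ extends holomorphically to $|z|>s$. By the Stieltjes inversion formula, $h\nu$ vanishes on $(-\infty,-s)$. Finally,
\[
0\le s^{-n}m_n=(-1)^n(h\nu)(\{-s\})+o(1),
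\]
so $h\nu$ has no atom at $-s$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) Norm convergence in $\cE(\nu)$ implies convergence of the Taylor coefficients. This gives the inclusion of $\oC(\nu)$ in the stated set.

For the converse, Lemma \ref{compare} allows us to replace $\nu$ by $\mu$ if $s>0$. So we may assume that $\nu$ is carried by $(-\infty,0)$. Let $f=\sum_j\alpha_jP_j\in\cE(\nu)$ have Taylor coefficients $a_n=\sum_j\alpha_jb_{jn}\ge 0$, and let $h\in\cC^*$. Since $b_{jn}\ge 0$ and $m_n\ge 0$,
\[
\sum_{j,n}|\alpha_j|\,b_{jn}m_n=\sum_j|\alpha_j|\,\langle h,P_j\rangle\le\|f\|\,\|h\|.
\]
We may therefore interchange the summations, and obtain
\begin{equation}\label{pairing}
\langle f,h\rangle=\sum_{n\ge 0}a_nm_n\ge 0.
\end{equation}
Hence $f\in\oC(\nu)$.

\smallskip
(ii) If $s=0$, then $\cC^*=\{0\}$ by Lemma \ref{split}, so $\oC(\nu)=L^2(\nu)$. Otherwise we rescale so that $s=1$. Every $f\in\cA(\nu)$, identified on $(-1,1)$ with its series, satisfies
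\begin{equation}\label{pointwise}
\max_{|z|\le r}|f(z)|=f(r)\le\|f\|\,\nu((r,1))^{-1/2},\qquad 0<r<1.
\end{equation}
A sequence in $\cC$ which converges in $L^2(\nu)$ thus has a subsequence converging locally uniformly on the unit disc. Hence $\oC(\nu)\subset\cA(\nu)$.

Conversely, let $f\in\cA(\nu)$ and $h\in\cC^*$. By Lemma \ref{split}, the measure $\sigma=h\nu$ is carried by $(-1,1)$. Its moments are non-negative, and $f\in L^1(|\sigma|)$ by the Cauchy--Schwarz inequality. Condition \eqref{growth} follows from \eqref{thick} and \eqref{pointwise}. So Theorem \ref{termwise} gives \eqref{pairing}, and $f\in\oC(\nu)$. \qed

\begin{proof}[Proof of Corollary \ref{dense}]
Sufficiency is the case $s=0$ of Theorem \ref{main}(ii). If $\cC$ is dense, then $-1\in\oC(\nu)$. Elements of $\cC$ are non-negative on $[0,\infty)$, so $\nu([0,\infty))=0$. By Theorem \ref{main}(i), $\nu$ is then determinate.
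\end{proof}

\section{The metric projection and self-adjoint operators}

\begin{proof}[Proof of Proposition \ref{projection}]
By the standard characterization of the projection onto a closed convex cone, $f\in\oC(\nu)$ is the projection of $w$ if and only if $h=f-w$ belongs to $\cC^*$ and $\langle f,h\rangle=0$. The identity \eqref{pairing} holds in both cases of Theorem \ref{main}. (In case (i) it is a statement about continuous functionals on $\cE(\nu)$, so it is unaffected by passing to the equivalent norm of $\mu$.) Hence $\langle f,h\rangle=0$ if and only if $a_nm_n=0$ for all $n$. The last assertion is Lemma \ref{split}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{operator}]
Let $b\ge 0$ be the least number with $A\le b$, and let $s>b$. Take a vector $v$ as in the statement, with spectral measure $\nu_v$. Let $\nu$ be the sum of $\nu_v$ and the Lebesgue measure on $(0,s)$. For $n\ge1$ we have $\int|t|^n\,d\nu\le C^n\max(1,\|A^nv\|)$, so $\nu$ is determinate by (M3).

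The map $\psi\mapsto\psi(A)v$ is a contraction on $L^2(\nu)$ which sends $\cC$, and hence $\oC(\nu)$, into $K$. By Theorem \ref{main}(ii), both functions $\pm\mathbf 1_{(-\infty,-s]}$ belong to $\oC(\nu)$. Therefore $\mathbf 1_{(-\infty,-s]}(A)v\in K\cap(-K)=\{0\}$. These vectors $v$ span a dense subspace and $s>b$ is arbitrary, so the spectrum of $A$ lies in $[-b,b]$. If $b=0$, then $A=0$. If $b>0$, then $b$ is the largest point of the spectrum and equals $\|A\|$.
\end{proof}

\section{Appendix}

\subsection{A measure whose support is not bounded above}

We construct a determinate measure $\nu$ and an entire function $f\in L^2(\nu)$, with non-negative coefficients, such that $f\notin\oC(\nu)$.

Let $d=d_k=4^{k+4}$ for $k\ge 1$, and consider
\[
q(t)=(1+t)^d\big((1-t)^2+4t/d\big).
\]
Its constant and leading coefficients equal $1$. For $0\le j\le d$ the coefficient of $t^{j+1}$ is
\[
\binom dj\Big(\frac{d-j}{j+1}+\frac j{d-j+1}-2+\frac4d\Big)\ge\binom dj\Big(\frac4d-\frac4{d+2}\Big)>0.
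\]
The non-real zeros are $e^{\pm i\theta_k}$, where $\sin^2(\theta_k/2)=1/d$, and
\[
\frac{q(1)}{|q'(e^{i\theta_k})|}=d^{-1/2}(1-1/d)^{-(d+1)/2}<2d^{-1/2}.
\]
Split the zero at $-1$ into $d$ nearby simple zeros in $(-3/2,-1/2)$. We obtain a polynomial $q_k$ with positive coefficients and the same non-real zeros, such that $q_k(0)=1$ and $q_k(1)<2d_k^{-1/2}|q_k'(e^{i\theta_k})|$. Put
\[
f(t):=\prod_{k\ge 1}q_k(t/y_k),\qquad D_k:=\sum_{j<k}(d_j+2).
\]

The numbers $y_k$ are chosen inductively. They increase so fast that the annuli $y_k/2\le|z|\le 2y_k$ are disjoint and the following holds on the $k$-th annulus. The product of the factors with $j>k$ differs from $1$, and the product of those with $j<k$ differs from its leading term, by a relative error of at most $1/100$. Below, $C_k$ stands for finitely many constants which depend only on $q_1,\dots,q_k$ and $y_1,\dots,y_{k-1}$. We may thus also require $y_k\ge 2^k(C_k+d_k)$.

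Let $Z_k$ be the set of negative zeros of the $k$-th factor, and let $\zeta_k=y_ke^{i\theta_k}$. Then
\begin{equation}\label{ratio}
f(y_k)\le 3d_k^{-1/2}\,|\zeta_kf'(\zeta_k)|.
\end{equation}
Moreover, $f(y_k)$, the numbers $|xf'(x)|$ for $x\in Z_k$, and the minimum of $|f|$ on $|z|=2y_k$ are all at least $y_k^{D_k}/C_k$. Define
\[
\nu:=\delta_0+\sum_{k\ge 1}\nu_k,\qquad\nu_k:=\frac{\delta_{y_k}}{2^kf(y_k)^2}+\sum_{x\in Z_k}\frac{\delta_x}{f'(x)^2}.
\]
The mass of $\nu_k$ is at most $C_ky_k^{2-2D_k}$, so all moments of $\nu$ are finite. Also $\int f^2\,d\nu=2$.

To see that $\nu$ is determinate, let $p_N(t)=t\prod(1-t/x)$, where $x$ runs over the atoms of $\nu_1,\dots,\nu_N$. This polynomial has degree $D_{N+1}-N+1$, and $|p_N(i)|\ge 1$. For $k>N\ge 3$,
\[
\int p_N^2\,d\nu_k\le C_ky_k^{2(D_k-N+1)+2-2D_k}\le C_ky_k^{-2}\le 2^{-k}.
\]
Hence $\|p_N\|\to 0$, and $\nu$ is determinate by (M1).

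For any polynomial $p$, the integral of $p(z)/(zf(z))$ over $|z|=2y_k$ tends to $0$. By the residue theorem,
\[
p(0)=-\lim_{k\to\infty}\sum_{f(\zeta)=0,\ |\zeta|<2y_k}\frac{p(\zeta)}{\zeta f'(\zeta)}.
\]
If $p\in\cC$, then $|p(\zeta_k)|\le p(y_k)$. So \eqref{ratio} gives
\[
p(0)\le\sum_k\sum_{x\in Z_k}\frac{|p(x)|}{|xf'(x)|}+\frac38\sum_k2^{-k}\frac{|p(y_k)|}{f(y_k)}.
\]
Since $\sum_k\sum_{x\in Z_k}x^{-2}<\infty$, both sides are continuous functions of $p\in L^2(\nu)$, by the Cauchy--Schwarz inequality. The inequality therefore holds on $\oC(\nu)$. For $p=f$ it would read $1\le 3/8$. Hence $f\notin\oC(\nu)$.

\subsection{Moments of both signs}

Choose integers $0=n_0<n_1<\cdots$ with $n_j\equiv j\pmod 2$, and put $r_l=3^{-1/n_l}$ for $l\ge 1$. If the $n_j$ grow fast enough, then $|r_l^{n_j}-\kappa_{lj}|\le 8^{-l-j}$, where $\kappa_{lj}$ equals $1$, $1/3$ or $0$ according as $j<l$, $j=l$ or $j>l$. Let
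\[
f(t)=1+\frac32\sum_{j\ge 1}2^jt^{n_j},\qquad\sigma=\sum_{l\ge 1}(-2)^{-l}\delta_{-r_l}.
\]
Then $f$ satisfies \eqref{growth}. The quantities $\int f\,d\sigma$ and $\sum_na_nm_n(\sigma)$ are the two iterated sums of one double series. Replacing $r_l^{n_j}$ by $\kappa_{lj}$ changes this double series by an absolutely convergent one. After the replacement, every value $f(-r_l)$ becomes $0$, every moment $m_{n_j}(\sigma)$ with $j\ge 1$ becomes $0$, and $m_0(\sigma)=-1/3$ is unchanged. Therefore $f\in L^1(|\sigma|)$ and $\sum_na_n|m_n(\sigma)|<\infty$, but
\[
\int f\,d\sigma-\sum_{n\ge 0}a_nm_n(\sigma)=\frac13.
\]

\end{document}
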